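\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\G}{{\mathcal G}}
\newcommand{\Des}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{Optimal designs within one replicate of a BIBD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a balanced incomplete block design (BIBD) with $v$ treatments and $b_0$ blocks of size $k$ exists. We ask which designs are optimal when the experiment has $b_0+s$ blocks, where $|s|\leq v/k$.

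We prove that every BIBD extended by one binary block is $D$-optimal and $\Phi_p$-optimal for all $p>0$, and that every BIBD from which pairwise disjoint blocks have been removed is $A$- and $D$-optimal. Both results hold for all parameters and among all designs, binary or not. For $2\leq s\leq v/k$, a design is $A$-optimal ($D$-optimal) if its concurrences exceed those of the BIBD by a $(k-1)$-regular graph on $sk$ vertices which is best among such graphs for that criterion. For $k=3$ the best graph is a cycle. For each $k\geq3$, apart from finitely many parameter sets, these designs exist, and a BIBD extended by $s$ blocks with $2\leq s\leq v/k$ is neither $A$- nor $D$-optimal. Finally, we show by examples that the result on removed blocks extends neither to the $E$-criterion nor to all $\Phi_p$-criteria.

\keywords{$A$-optimality, $D$-optimality, $\Phi_p$-optimality, Incomplete block design, BIBD-extended design, Nearly balanced design}
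\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

An experimenter who compares $v$ treatments in blocks of $k$ units, $2\leq k<v$, can rarely choose the number $b$ of blocks freely. For a few values of $b$ a balanced design exists and is known to be the best choice. If $b$ is slightly larger or smaller than such a value, the obvious remedy is to start from the balanced design and add or remove blocks. This paper is about whether that remedy is optimal, and about what should replace it when it is not.

We first fix the notation; see \cite{BC09} for background. We use the usual model, with additive treatment and block effects and uncorrelated errors of equal variance. A \emph{design} $d$ is described by its incidence matrix $N_d=(n_{ij})$, where $n_{ij}$ counts the occurrences of treatment $i$ in block $j$. A block or a design is \emph{binary} if all its $n_{ij}$ are $0$ or $1$. The row sums $r_i$ of $N_d$ are the \emph{replications}, and the off-diagonal entries $\lambda_{ij}$ of $N_dN_d^T$ are the \emph{concurrences}. The \emph{Laplacian matrix}
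\[
L_d=k\diag(r_1,\ldots,r_v)-N_dN_d^T
\]
is $k$ times the information matrix. It annihilates the all-$1$ vector $\one$, and we denote its eigenvalues on $\one^\perp$ by $\rho_1,\ldots,\rho_{v-1}$. All treatment differences can be estimated exactly when every $\rho_i$ is positive, and then $d$ is \emph{connected}. We write $\Des(v,b,k)$ for the class of all connected designs, binary or not. Optimality always refers to this whole class.

For $p>0$, a design is \emph{$\Phi_p$-optimal} if it minimizes $\sum\rho_i^{-p}$; the case $p=1$ is \emph{$A$-optimality}. It is \emph{$D$-optimal} if it maximizes $\prod\rho_i$, and \emph{$E$-optimal} if it maximizes $\min\rho_i$. It is \emph{$(M.S)$-optimal} if it maximizes $\sum\rho_i$ and, subject to this, minimizes $\sum\rho_i^2$.

A \emph{balanced incomplete block design} (BIBD) is a binary design in which all concurrences are equal to some $\lambda\geq1$. Kiefer \cite{Kie75} proved that it is optimal in each of these senses. We denote its number of blocks by $b_0$ and its replication by $r_0=\lambda(v-1)/(k-1)$. Fisher's inequality $r_0\geq k$ gives
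\begin{equation}\label{fisher}
\lambda v\geq\max\{v,\ k^2-k+1\}.
\end{equation}

Much less is known about $b_0+s$ blocks, where the replications are usually unequal. Constantine \cite{Con81} proved $E$-optimality for BIBDs extended or abridged by suitable numbers of disjoint blocks. Such designs are nearly balanced in the sense of Cheng and Wu \cite{CW81}. For the $A$- and $D$-criteria, Cheng's theorem \cite{Che78} applies to designs with two distinct eigenvalues of which the larger is simple, and so covers one added block when $k=2$. Further sufficient conditions, which have to be checked for the parameters at hand, are in \cite{Jac85,MS00}. For $k=2$ and among simple graphs, a complete graph with a matching removed is $D$-optimal \cite{Shi74}, as are the complete multipartite graphs with equal or almost equal parts \cite{Che81,PR02}; see \cite{RP26} for recent work on that problem.

A second line of work lets the number of blocks grow. Cheng \cite{Che92} showed that the $A$- and $D$-optimal designs are eventually $(M.S)$-optimal. Cakiroglu and Cameron \cite{CC19}, whose paper is our starting point, studied the \emph{BIBD-extended} designs, obtained by adding copies of a BIBD to a binary design. They described the order in which these designs eventually stand, and proved optimality results among BIBD-extended designs. This leaves open whether a design that contains no BIBD can do better.

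We answer this question within one replicate of a BIBD, that is, for $|s|\leq v/k$, up to finitely many exceptions for each $k$. The first three of the following results hold for every BIBD without exception.
\begin{enumerate}
\item Adding one binary block gives a design that is $D$-optimal and $\Phi_p$-optimal for all $p>0$ (Theorem \ref{plusone}).
\item Removing pairwise disjoint blocks gives an $A$- and $D$-optimal design (Corollary \ref{minus}).
\item For $2\leq s\leq v/k$, no design with $b_0+s$ blocks has a better $A$- or $D$-value than the one obtained by adding the best $(k-1)$-regular graph on $sk$ vertices to the concurrences of the BIBD (Theorem \ref{plusmany}).
\item For each $k\geq3$ and all but finitely many $(v,\lambda)$, this bound is attained, and a BIBD extended by $s$ blocks, $2\leq s\leq v/k$, is neither $A$- nor $D$-optimal (Theorem \ref{window}).
\end{enumerate}
We identify the best graph for $k\leq3$, and for $s=2$ when $k\geq6$ and $3\lambda v\geq k^4$. We do not identify it in the remaining cases. Section \ref{one} treats one added block, Section \ref{many} the other values of $s$, and Section \ref{existence} the existence of the designs. Section \ref{other} shows that the second result fails for some other criteria.

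All proofs use the following description of a design. Given an integer $\lambda\geq1$, the \emph{excess} of $d$ is the symmetric integer matrix $W$ with zero diagonal and entries $w_{ij}=\lambda_{ij}-\lambda$, which may be negative. We identify a simple graph on a subset of the treatments with its adjacency matrix, padded with zeros. Let $\delta_i$ be the row sums of $W$ and put
\[
M=\diag(\delta_1,\ldots,\delta_v)-W=L_d-\lambda(vI-J),
\]
where $J$ is the all-$1$ matrix. The eigenvalues of $M$ are $0$ and the numbers $\rho_i-\lambda v$, and
\begin{equation}\label{diagonal}
\delta_i=(k-1)r_i-\lambda(v-1)-\sum_jn_{ij}(n_{ij}-1).
\end{equation}
If $\lambda$ is the concurrence of our BIBD and $d$ has $b_0+s$ blocks, the integers $m_i=r_i-r_0$ therefore satisfy
\begin{equation}\label{m}
\sum_im_i=sk,\qquad\delta_i\leq(k-1)m_i .
\end{equation}
Here $\delta_i=(k-1)m_i$ for all $i$ if $d$ is binary, and otherwise $\delta_i\leq(k-1)m_i-2$ for some $i$.

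We write $x_+=\max\{x,0\}$, $\one_B$ for the indicator vector of a set $B$, $e_i$ for the $i$th unit vector and $\|\cdot\|$ for the Frobenius norm. Functions of symmetric matrices are defined through their eigenvalues.

\section{A BIBD extended by one block and $\Phi_p$-optimality}\label{one}

We shall minimize $\sum e^{-t\rho_i}$ for every $t>0$. This suffices, because
\begin{equation}\label{laplace}
\rho^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}e^{-t\rho}\,dt,\qquad
-\log\rho=\int_0^\infty\frac{e^{-t\rho}-e^{-t}}{t}\,dt .
\end{equation}
Working with all completely monotone functions at once is familiar from energy minimization \cite{CK07}.

Let $d\in\Des(v,b_0+1,k)$. Let $B$ consist of $k$ treatments with the largest replications, let $O$ be the set of the other treatments, and let $M_O$ be the principal submatrix of $M$ on $O$. Let $M_0$ be the matrix $M$ of the BIBD extended by the block $B$. Then $M_0=k(I-Q)$, where $Q$ is the orthogonal projection onto the span of $\one_B$ and the $e_i$, $i\in O$. Put
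\[
X=M-M_0,\qquad c=\one_B^TM\one_B .
\]

\begin{lemma}\label{integer}
We have $\tr X\leq0$, $\tr M_O\leq0$, $\tr(QX)\leq c/k$, $\|M_O\|^2\geq|c|$ and $\|X\|^2\geq4|c|$.
\end{lemma}
\begin{proof}
Either $m_i\geq1$ throughout $B$, or $m_i\leq0$ throughout $O$. In both cases $\sum_{i\in O}m_i\leq0$, so the first two claims follow from (\ref{m}). The third follows from $\tr(QX)=\tr(QM)=\tr M_O+c/k$.

The rows of $X$ sum to zero and $M_0\one_B=0$. So the entries of the four submatrices of $X$ determined by $B$ and $O$ sum to $c$, $-c$, $-c$ and $c$. The entries are integers, so each submatrix has squared norm at least $|c|$. One of the four is $M_O$.
\end{proof}

We shall use the standard inequality
\begin{equation}\label{peierls}
\tr f(M)\geq\sum_jf(x_j^TMx_j),
\end{equation}
valid for every convex $f$ and every orthonormal basis $(x_j)$. If $f$ is strictly convex, equality forces every $x_j$ to be an eigenvector of $M$. Define
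\[
g(u)=\tr(uI-M)_+^2-\tr(uI-M_0)_+^2,
\]
and for $u\geq0$
\[
h_u(x)=x^2-(x-u)_+^2=(u-x)_+^2-u^2+2ux .
\]
Note that $h_u(x)\geq h_u(|x|)$. For $x>0$, the function $h_u(x)$ is non-decreasing and $h_u(x)/x^2$ is non-increasing. Hence
\begin{equation}\label{huber}
\sum_jh_u(x_j)\geq h_u\Bigl(\bigl(\textstyle\sum_jx_j^2\bigr)^{1/2}\Bigr).
\end{equation}

\begin{lemma}\label{gbound}
Suppose that $c>0$.
\begin{enumerate}
\item For $0\leq u\leq k$ we have $g(u)\geq h_u(\sqrt c)+h_u(c/k)-2uc/k$.
\item For $x\geq0$ we have $g(k+x)\geq\min\{g(k),0\}+h_x(\sqrt{2c})$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Here $\tr(uI-M_0)_+^2=(v-k+1)u^2$. Apply (\ref{peierls}) to a basis containing $\one_B/\sqrt k$ and $v-k$ eigenvectors of $M_O$, and discard the other terms. This gives
\[
g(u)\geq-2u\tr M_O+\tr h_u(M_O)-2uc/k+h_u(c/k).
\]
Now use (\ref{huber}) and Lemma \ref{integer}.

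\item Put $R=\|(M-kI)_+\|$ and $\Delta=\|kI-M\|^2-\|kI-M_0\|^2$, so that $g(k)=\Delta-R^2$. By Lemma \ref{integer},
\[
\Delta=\|X\|^2-2k\tr(QX)\geq2c .
\]
If $R>0$, every eigenvalue $y$ of $(M-kI)_+$ lies in $[0,R]$, and so $(y-x)_+\leq y(1-x/R)_+$. Thus $\|(M-(k+x)I)_+\|\leq(R-x)_+$, which is also true if $R=0$. It follows that
\[
g(k+x)=\Delta-2x\tr X-\|(M-(k+x)I)_+\|^2\geq\Delta-(R-x)_+^2 .
\]
The right-hand side equals $g(k)+h_x(R)$, which proves the claim if $R\geq\sqrt{2c}$. If $R<\sqrt{2c}$, it is at least $2c-(\sqrt{2c}-x)_+^2=h_x(\sqrt{2c})$.\qedhere
\end{enumerate}
\end{proof}

These bounds allow $g$ to be negative on an interval around $k$. The next lemma will show that its exponential averages are positive nevertheless.

\begin{lemma}\label{numeric}
Let $\psi(x)=e^{-x}-1+x$. For $\sigma>0$ and $0<\gamma<1$,
\[
\psi(\sigma\gamma)+\psi(\sigma\gamma^2)+e^{-\sigma}\psi(\sqrt2\sigma\gamma)-\sigma\gamma^2(1-e^{-\sigma})>0 .
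\]
\end{lemma}
\begin{proof}
For $x\geq0$ we have $\psi(x)\geq x^2/(2+x)$, since this is equivalent to $\tanh(x/2)\leq x/2$. So the left-hand side, multiplied by $(2+\sigma\gamma)/(\sigma\gamma^2)$, is at least
\[
\sigma(1-\gamma+\gamma^2)-2+e^{-\sigma}(2+\kappa\sigma),\quad\text{where }\kappa=\gamma+\frac{2(2+\sigma\gamma)}{2+\sqrt2\sigma\gamma}.
\]
As $1-\gamma+\gamma^2\geq\frac34$, it is enough to show that $\frac34\sigma-2+e^{-\sigma}(2+\kappa\sigma)>0$.

If $\sigma\leq2$, then $\kappa\geq2+\gamma-(\sqrt2-1)\sigma\gamma\geq2$, and
\[
2-e^{-\sigma}(2+2\sigma)=2\int_0^\sigma ye^{-y}\,dy\leq\frac{2\sigma}e<\frac{3\sigma}4 .
\]
If $\sigma\geq2$, we use $\kappa\geq1$. The function $\frac34\sigma-2+e^{-\sigma}(2+\sigma)$ equals $4e^{-2}-\frac12>0$ at $\sigma=2$, and its derivative for $\sigma\geq2$ is at least $\frac34-3e^{-2}>0$.
\end{proof}

\begin{theorem}\label{plusone}
Let $d^*$ be obtained by adding any binary block to any BIBD. Then $d^*$ minimizes $\sum e^{-t\rho_i}$ over $\Des(v,b_0+1,k)$ for every $t>0$. In particular, $d^*$ is $A$-optimal, $D$-optimal and $\Phi_p$-optimal for all $p>0$. For each of these criteria, every optimal design has the same Laplacian matrix as $d^*$, up to the labelling of the treatments.
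\end{theorem}
\begin{proof}
By (\ref{laplace}) it suffices to show that $H=\tr e^{-tM}-\tr e^{-tM_0}$ is positive unless $X=0$.

Suppose first that $c\leq0$. Apply (\ref{peierls}) to a basis of eigenvectors of $M_0$, and bound each term by the tangent to $e^{-tx}$ at the corresponding eigenvalue of $M_0$. With Lemma \ref{integer} we obtain
\[
H\geq-t\tr(e^{-tM_0}X)=-te^{-tk}\tr X-t(1-e^{-tk})\tr(QX)\geq0 .
\]
If $H=0$, then each basis vector is an eigenvector of $M$ and of $M_0$ with the same eigenvalue, and so $X=0$.

Now let $c>0$. We have
\[
H=\frac{t^3}2\int_{-\infty}^\infty e^{-tu}g(u)\,du,
\]
and $g(u)\geq0$ for $u\leq0$. If $c\geq k^2$, Lemma \ref{gbound} gives $g(u)\geq2u(k-u)$ on $[0,k]$ and then $g(u)\geq0$ for $u\geq k$. Hence $H>0$.

Finally, let $c=\gamma^2k^2$ with $0<\gamma<1$. Then $h_u(\sqrt c)$ and $h_u(c/k)$ do not depend on $u$ for $u\geq k$, and the bound in part 1 of Lemma \ref{gbound} is negative at $u=k$. So the two parts of that lemma give, for all $u\geq0$,
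\[
g(u)\geq h_u(\sqrt c)+h_u(c/k)+h_{(u-k)_+}(\sqrt{2c})-\frac{2c}k\min\{u,k\}.
\]
For $x\geq0$ we have $\frac{t^3}2\int_0^\infty e^{-tu}h_u(x)\,du=\psi(tx)$. Integrating shows that $H$ is at least the expression in Lemma \ref{numeric} with $\sigma=tk$. Hence $H>0$.
\end{proof}

\section{$A$- and $D$-optimal designs with $b_0+s$ blocks}\label{many}

For a connected design and $a\geq\lambda v$, the matrix $K=aI+M$ is positive definite. Put
\[
F_a(W)=\tr K^{-1}=\frac1a+\sum_{i=1}^{v-1}\frac1{a-\lambda v+\rho_i}.
\]
We use the same notation when $W$ is any simple graph, whether or not it is the excess of a design. The $A$-criterion is the minimization of $F_{\lambda v}$, and
\[
\int_{\lambda v}^\infty\bigl(F_a(W)-F_a(W')\bigr)\,da=\log\prod\rho_i'-\log\prod\rho_i .
\]
So if $F_a(W)>F_a(W')$ for all $a\geq\lambda v$, then $W$ is strictly worse than $W'$ for both the $A$- and the $D$-criterion. Our lower bounds for $F_a$ come from the inequality
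\begin{equation}\label{variational}
(K^{-1})_{ii}\geq2x_i-x^TKx\qquad(x\in{\mathbb R}^v),
\end{equation}
in which equality holds only for $x=K^{-1}e_i$.

\subsection{The case $s<0$}

The argument for removed blocks applies to a wider class of designs, and in the following theorem no BIBD need exist. It is modelled on the bound of Petingi and Rodriguez \cite{PR02} for simple graphs, which depends only on the degrees and is attained when the complement is a union of cliques. Here we must also allow for concurrences above $\lambda$.

\begin{theorem}\label{groups}
Let $d^*$ be a binary design whose replications differ by at most $1$. Suppose that its treatments are partitioned into at least two groups, with concurrence $\lambda-1$ within groups and $\lambda$ between groups. Then $d^*$ is $A$- and $D$-optimal in $\Des(v,b,k)$. For either criterion, every optimal design has the same Laplacian matrix as $d^*$, up to the labelling of the treatments.
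\end{theorem}
\begin{proof}
Let $d\in\Des(v,b,k)$ and $a\geq\lambda v$. Label the treatments so that the replications $r_i$ of $d$ and $r_i^*$ of $d^*$ are both non-decreasing; a star always refers to $d^*$. The matrix $K^*$ is block diagonal, and a group of size $n$ gives the block $(a-n)I+J$. Hence the diagonal entries of its inverse are
\[
c_i=\frac{a-1}{a(a-1+\delta_i^*)},\quad\text{where }a-1+\delta_i^*=(a-\lambda v)+(\lambda-1)+(k-1)r_i^* .
\]

For the design $d$, let $P_i=\{j:w_{ij}<0\}$ and
\[
\delta_i^\pm=\sum_j(\pm w_{ij})_+,\qquad u_i=\sum_{j\in P_i,\ l\notin P_i}(w_{jl})_+,\qquad\omega=\sum_{j<l}(w_{jl})_+ .
\]
Since $W$ has integer entries and $i\notin P_i$,
\begin{equation}\label{cut}
|P_i|\leq\delta_i^-,\qquad\one_{P_i}^TM\one_{P_i}=\sum_{j\in P_i,\ l\notin P_i}w_{jl}\leq u_i-\delta_i^- .
\end{equation}
So the vector $y=e_i-\one_{P_i}/(a-1)$ satisfies
\begin{align*}
y^TKy&=a+\delta_i-\frac{2\delta_i^-}{a-1}+\frac{a|P_i|+\one_{P_i}^TM\one_{P_i}}{(a-1)^2}\\
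&\leq\frac{a(a-1+\delta_i)}{a-1}-\frac{\delta_i^+}{a-1}+\frac{u_i}{(a-1)^2}.
\end{align*}
Take $x=c_iy$ in (\ref{variational}) and sum over $i$. This gives
\begin{equation}\label{twosums}
F_a(W)-F_a(W^*)\geq\frac a{a-1}\sum_ic_i^2(\delta_i^*-\delta_i)+\frac1{(a-1)^2}\sum_ic_i^2\bigl((a-1)\delta_i^+-u_i\bigr).
\end{equation}

Let $r$ be the least replication in $d^*$, and let $U=\{i:r_i^*=r\}$. Then $c_i=c_{\max}$ on $U$ and $c_i=c_{\min}$ outside $U$. By (\ref{diagonal}), the first sum in (\ref{twosums}) is at least
\[
(k-1)(c_{\max}^2-c_{\min}^2)\sum_{i\in U}(r-r_i).
\]
This is non-negative, because $\sum r_i=\sum r_i^*$ and either $r_i\leq r$ throughout $U$ or $r_i\geq r+1$ outside $U$.

A pair $\{j,l\}$ with $w_{jl}>0$ contributes neither to $u_j$ nor to $u_l$. Hence $\sum u_i\leq(v-2)\omega$, while $\sum\delta_i^+=2\omega$. So the second sum in (\ref{twosums}) is non-negative, and positive when $\omega>0$, provided that
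\begin{equation}\label{ratio}
\frac{c_{\max}^2}{c_{\min}^2}<\frac{2(\lambda v-1)}{v-2}.
\end{equation}
This is clear if $d^*$ is equireplicate. In general $c_{\max}/c_{\min}\leq(r+1)/r$, so (\ref{ratio}) also holds if $\lambda\geq2$ or $r\geq3$.

In the remaining case $\lambda=1$, $r\leq2$, and there are groups of the two sizes $n=v-r(k-1)$ and $n-k+1$. A treatment in a small group meets the members of a large group in different blocks, so $k\leq n\leq r+1$. If $r=2$, then $v\leq7$, and (\ref{ratio}) holds because $\frac94<\frac{12}5$. If $r=1$, then $(v,b,k)=(3,2,2)$, and there is only one connected design up to labelling.

We conclude that $F_a(W)\geq F_a(W^*)$. If equality holds, then $\omega=0$ and (\ref{cut}) holds with equality throughout. So $-W$ is a simple graph in which every neighbour of a neighbour of $i$ is equal or adjacent to $i$; that is, it is a union of cliques. Equality in (\ref{variational}) gives $(K^{-1})_{ii}=c_i$, so the clique containing $i$ has the same size as the group containing $i$. Thus $W$ and $W^*$ differ only in their labelling.
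\end{proof}

\begin{corollary}\label{minus}
A design obtained from a BIBD by removing any set of pairwise disjoint blocks is $A$- and $D$-optimal.
\end{corollary}
\begin{proof}
Take as groups the removed blocks and the remaining single treatments.
\end{proof}

\subsection{The case $s\geq2$}

Assume again that a BIBD exists, and let $2\leq s\leq v/k$. For $a\geq\lambda v$ put
\[
q=k-1,\quad n=sk,\quad\alpha=a+q,\quad\eps=\frac1{\alpha^2-q},\quad F^0=n\alpha\eps+\frac{v-n}a .
\]
Define $\Psi_a(W)$ by $F_a(W)=F^0+\eps^2\Psi_a(W)$, and let
\[
\Psi^0=(k-2)(4k-10)=4q^2-10q+6 .
\]
Let ${\mathcal R}(n,q)$ be the set of simple $q$-regular graphs on $n$ of the treatments. We show that some graph in ${\mathcal R}(n,q)$ has $\Psi_a\leq\Psi^0$, whereas every design whose excess is not in ${\mathcal R}(n,q)$ has $\Psi_a>\Psi^0$. The first step is an exact form of the third-moment bounds used for efficiency factors \cite{Jar83}.

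\begin{lemma}\label{regular}
Let $\G\in{\mathcal R}(n,q)$ have $t_3$ triangles and $t_4$ cycles of length $4$. Then
\[
6t_3\leq\Psi_a(\G)\leq6t_3+\frac{nq(q-1)+8t_4}a .
\]
\end{lemma}
\begin{proof}
Sum the identity
\[
\frac{(\alpha^2-q)^2}{\alpha-\theta}=(\alpha+\theta)(\alpha^2+\theta^2-2q)+\frac{(\theta^2-q)^2}{\alpha-\theta}
\]
over the $n$ adjacency eigenvalues $\theta$ of $\G$. Their first three power sums are $0$, $nq$ and $6t_3$, so
\[
\Psi_a(\G)=6t_3+\sum_\theta\frac{(\theta^2-q)^2}{\alpha-\theta}.
\]
Now $\alpha-\theta\geq a$, and counting closed walks of length $4$ gives $\sum(\theta^2-q)^2=nq(q-1)+8t_4$.
\end{proof}

The graph we need is a random covering of the complete graph $K_k$; compare \cite{AL02}.

\begin{lemma}\label{cover}
There is a graph $\G_0\in{\mathcal R}(n,q)$ with $\Psi_a(\G_0)\leq\Psi^0$ for all $a\geq\lambda v$.
\end{lemma}
\begin{proof}
Let $S\subset{\mathbb Z}_s$ be the set of odd residues if $s$ is even, and the set of residues in $[s/3,2s/3)$ if $s$ is odd. In both cases no sum of two elements of $S$ lies in $S$. We claim that independent uniform elements $g_1,\ldots,g_4$ of $S$ satisfy
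\begin{equation}\label{probability}
\Pr(\pm g_1\pm g_2\pm g_3\pm g_4=0)\leq3/s
\end{equation}
for every choice of signs. This is clear if $|S|\geq s/3$. Otherwise $s=3l+1$ with $l\geq2$, and $S$ is an interval of $l$ residues. By Fourier inversion on ${\mathbb Z}_s$, the probability is then at most
\[
\Pr(g_1+g_2=g_3+g_4)=\frac{2l^2+1}{3l^3}\leq\frac3{3l+1}.
\]

Choose $g_{ij}\in S$ independently and uniformly for $1\leq i<j\leq k$. On the vertex set $\{1,\ldots,k\}\times{\mathbb Z}_s$, join $(i,x)$ to $(j,x+g_{ij})$ whenever $i<j$. This graph is $q$-regular. It has no triangle, because $g_{ij}+g_{jl}\neq g_{il}$ for $i<j<l$. Each of its $4$-cycles lies above a $4$-cycle of $K_k$ along which the signed sum of the $g_{ij}$ vanishes, and each such cycle of $K_k$ has $s$ lifts. By (\ref{probability}), some choice has $8t_4\leq3k(k-1)(k-2)(k-3)$. For this choice, Lemma \ref{regular} and (\ref{fisher}) give
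\[
\Psi_a\leq(k-1)(k-2)+3(k-2)(k-3)=\Psi^0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{irregular}
Let $d\in\Des(v,b_0+s,k)$ have excess $W\notin{\mathcal R}(n,q)$. Then $\Psi_a(W)>\Psi^0$ for all $a\geq\lambda v$.
\end{proposition}
\begin{proof}
Recall from (\ref{fisher}) that $a\geq v$ and $a\geq q^2+q+1$. Put $c_i=\alpha\eps$ if $m_i\geq1$, and $c_i=1/a$ otherwise. Then $c_i\geq\alpha\eps$ for all $i$. Let $Y=(y_{ij})$ be a symmetric matrix with zero diagonal and $y_{ij}w_{ij}\geq0$. Taking $x=c_ie_i+\eps Ye_i$ in (\ref{variational}) and summing over $i$ gives
\begin{equation}\label{testmatrix}
F_a(W)\geq\sum_i\bigl(2c_i-c_i^2(a+\delta_i)\bigr)+\eps^2G(Y),
\end{equation}
where
\[
G(Y)=\sum_{i,j}\bigl(2\alpha w_{ij}y_{ij}-(a+\delta_i)y_{ij}^2\bigr)+\tr(YWY).
\]

First let $y_{ij}=1$ if $w_{ij}>0$, and $y_{ij}=0$ otherwise. Put
\[
\mu=\sum_{i<j}(-w_{ij})_+,\qquad\nu=\sum_{i<j}(w_{ij}-1)_+ .
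\]
Let $\tau$ be the largest value of $(Y^2)_{ij}$ over the pairs with $w_{ij}<0$, or $0$ if there is no such pair. Then $\tau\leq v-2\leq a-2$, and
\[
\sum_{i,j}w_{ij}y_{ij}=\sum_i\delta_i+2\mu,\quad\sum_{i,j}y_{ij}=\sum_i\delta_i+2\mu-2\nu,\quad\tr(YWY)\geq-2\mu\tau .
\]
Moreover $a+\delta_i\leq\alpha+(\delta_i-q)_+$, and the row sums of $Y$ are at most $a-1$. So (\ref{testmatrix}) gives
\begin{equation}\label{mainbound}
F_a(W)\geq\sum_i\phi_i(\delta_i)+\eps^2\bigl(2\mu(\alpha-\tau)+2\alpha\nu\bigr),
\end{equation}
where
\[
\phi_i(\delta)=2c_i-c_i^2(a+\delta)+\eps^2\alpha\delta-\eps^2(a-1)(\delta-q)_+ .
\]
The last term of (\ref{mainbound}) is non-negative.

We compare $\phi_i(qm_i)$ with $\ell(m_i)$, where $\ell(m)=1/a+m(\alpha\eps-1/a)$. By (\ref{m}) we have $\sum\ell(m_i)=F^0$. Put $\beta=1/(a\eps)$, so that $\beta\geq\alpha+q>4$ and $1/a-\alpha\eps=q(\alpha-1)\beta\eps^2$. Direct calculation gives
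\[
\frac{\phi_i(qm_i)-\ell(m_i)}{\eps^2}=
\begin{cases}
(m_i-1)\,q\bigl((q-1)\beta+1\bigr)&\text{if }m_i\geq1,\\
|m_i|\,q\bigl(\beta(\beta-\alpha+1)-\alpha\bigr)&\text{if }m_i\leq0 .
\end{cases}
\]
This vanishes if $m_i\in\{0,1\}$. Otherwise it exceeds $4q(q-1)$, which is at least $\Psi^0$. Also $\delta_i\leq qm_i$, and $\phi_i$ has slope at most $-\eps^2\alpha(\alpha-1)$, where $2\alpha(\alpha-1)>4q^2>\Psi^0$. So (\ref{mainbound}) proves the proposition unless $d$ is binary and every $m_i$ is $0$ or $1$.

Assume this from now on. Then $\delta_i=q$ for $n$ treatments and $\delta_i=0$ for the others, and $\sum\phi_i(\delta_i)=F^0$. Since $W\notin{\mathcal R}(n,q)$, we have $\mu+\nu\geq1$. The row sums of $Y$ are at most $q+\mu$, so $\tau\leq q+\mu$ and $\alpha-\tau\geq\max\{a-\mu,2\}$.

If $\mu+\nu\geq2$, then (\ref{mainbound}) gives
\[
\Psi_a(W)\geq2\mu\max\{a-\mu,2\}+2\alpha\nu\geq4(a-2)\geq4q^2+4q-4>\Psi^0 .
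\]
If $\mu+\nu=1$, then exactly one pair has $w_{ij}\in\{-1,2\}$, and all other pairs have $w_{ij}\in\{0,1\}$. Hence $\sum_{i,j}w_{ij}^2=\sum\delta_i+4$ and $\tr W^3\geq-6(q+1)$. We now apply (\ref{testmatrix}) with $Y=W$, for which $G(W)\geq\alpha\sum_{i,j}w_{ij}^2+\tr W^3$. This gives
\[
\Psi_a(W)\geq4\alpha-6(q+1)\geq4q^2+2q-2>\Psi^0 .\qedhere
\]
\end{proof}

Let $\G\in{\mathcal R}(n,q)$ have Laplacian eigenvalues $\xi_1,\ldots,\xi_n$. We call $\G$ \emph{$A$-best} if it minimizes $\sum(\lambda v+\xi_j)^{-1}$ over ${\mathcal R}(n,q)$, and \emph{$D$-best} if it maximizes $\prod(\lambda v+\xi_j)$. For $s=1$ we use the same terms; the only graph is then $K_k$.

\begin{theorem}\label{plusmany}
Suppose that a BIBD with parameters $v,k,\lambda$ exists, and let $1\leq s\leq v/k$. No design in $\Des(v,b_0+s,k)$ has a better $A$-value ($D$-value) than that given by an $A$-best ($D$-best) graph in ${\mathcal R}(sk,k-1)$. A design attains this value if and only if its excess is such a graph. In particular, every design with such an excess is $A$-optimal ($D$-optimal).
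\end{theorem}
\begin{proof}
For $s=1$ this is contained in Theorem \ref{plusone}. For $s\geq2$, Lemma \ref{cover} and Proposition \ref{irregular} show that an excess outside ${\mathcal R}(sk,k-1)$ is strictly worse than $\G_0$ for both criteria.
\end{proof}

For $k=2$ the only such graph is a matching, so a BIBD extended by disjoint binary blocks is $A$- and $D$-optimal. For larger blocks the answer is different.

\section{Existence and classification of the optimal designs}\label{existence}

We call a symmetric integer matrix with zero diagonal \emph{divisible} if its row sums are multiples of $k-1$ and the sum of all its entries is a multiple of $k(k-1)$.

\begin{lemma}\label{realize}
Let $W$ be a divisible $v\times v$ matrix, where $v\geq k+2$, and let $\lambda$ range over the concurrences of BIBDs with $v$ treatments and block size $k$. Then $W$ is the excess of a binary design in each of the following cases:
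\begin{enumerate}
\item $\lambda$ is sufficiently large in terms of $W$ and $k$;
\item $v\geq v_0(k)$, the entries of $W$ are $0$ or $\pm1$, and each row has at most $k$ non-zero entries.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item For $v\geq k+2$, every divisible matrix is an integer combination of cliques of size $k$ \cite{GJ73,Wil73}. Write $\lambda=\lambda'+y\binom{v-2}{k-2}$ with $0\leq\lambda'<\binom{v-2}{k-2}$, and express $\lambda'(J-I)+W$ in this way. Now add $y$ to the coefficient of every $k$-set. There are finitely many values of $\lambda'$, so all coefficients are non-negative when $y$ is large.

\item For large $v$ there is a BIBD with concurrence $k(k-1)$ \cite{Wil75}, so we may assume that $1\leq\lambda\leq k(k-1)$. We use the following case of \cite[Theorem 1.10]{Kee14}. For fixed $k$ and $\eta>0$, a divisible multigraph on $v\to\infty$ vertices decomposes into cliques of size $k$ if two conditions hold.
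\begin{enumerate}
\item Its $k$-cliques can be given weights in $[\eta v^{2-k},\eta^{-1}v^{2-k}]$ so that the total weight on each pair is $1+o(1)$ times the multiplicity of that pair.
\item It is extendable: whenever all but $j$ vertices of a graph of bounded size have been placed, there are at least $\eta v^j$ ways of placing the other $j$ so that all edges at these vertices are present.
\end{enumerate}
In the multigraph $\lambda(J-I)+W$, each vertex is joined to all but at most $k$ of the others, which gives (b). For (a), give the clique $C$ the weight
\[
\lambda\binom{v-2}{k-2}^{-1}\prod_{\{i,j\}\subset C}(1+w_{ij}/\lambda).
\]
Each factor of the product lies in $[\frac12,2]$. In all but a proportion $O(1/v)$ of the $k$-sets through a given pair, the factors of all other pairs are $1$. This gives (a).\qedhere
\end{enumerate}
\end{proof}

We write $sK_k$ for the union of $s$ disjoint cliques of size $k$.

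\begin{theorem}\label{window}
Fix $k\geq3$. For all but finitely many pairs $(v,\lambda)$ for which a BIBD exists, the following hold for every $s$ with $1\leq s\leq v/k$.
\begin{enumerate}
\item The $A$-optimal designs in $\Des(v,b_0-s,k)$, and also the $D$-optimal designs, are exactly those with excess $-sK_k$.
\item The $A$-optimal ($D$-optimal) designs in $\Des(v,b_0+s,k)$ are exactly those whose excess is an $A$-best ($D$-best) graph in ${\mathcal R}(sk,k-1)$.
\item For either criterion, a BIBD with $s$ blocks removed is optimal if and only if these blocks are pairwise disjoint. A BIBD with $s$ binary blocks added is optimal if and only if $s=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apart from finitely many $(v,\lambda)$, the matrix $-sK_k$ and every graph in ${\mathcal R}(sk,k-1)$ occur as excesses. This is trivial for $s=1$. For $s\geq2$ we have $v\geq k+2$; use part 2 of Lemma \ref{realize} for $v\geq v_0(k)$, and part 1 for each of the finitely many smaller $v$. The first two claims, and the claim about removed blocks, now follow from Theorems \ref{groups} and \ref{plusmany}.

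If $s\geq2$ binary blocks are added, the excess lies in ${\mathcal R}(sk,k-1)$ only when they are pairwise disjoint. In that case Lemmas \ref{regular} and \ref{cover} give
\[
\Psi_a(sK_k)\geq sk(k-1)(k-2)>\Psi^0\geq\Psi_a(\G_0)
\]
for all $a\geq\lambda v$. So $sK_k$ is neither $A$-best nor $D$-best.
\end{proof}

For the orders of Steiner triple systems the result can be made explicit.

\begin{corollary}\label{triples}
Let $k=3$, $v\geq7$, $v\equiv1$ or $3\pmod6$, $\lambda\geq1$ and $1\leq s\leq v/3$. For both the $A$- and the $D$-criterion, the optimal designs with $b_0+s$ blocks are exactly those whose excess is a cycle of length $3s$. Unless $(v,\lambda,s)=(7,1,2)$, the optimal designs with $b_0-s$ blocks are exactly those with excess $-sK_3$.
\end{corollary}
\begin{proof}
Write $a+2=z+1/z$ with $0<z<1$. A cycle of length $l$ in the excess contributes
\[
\sum_{j=0}^{l-1}\frac1{a+2-2\cos(2\pi j/l)}=\frac l{\sqrt{a(a+4)}}\cdot\frac{1+z^l}{1-z^l}
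\]
to $F_a$. The contribution per vertex decreases strictly with $l$. So a single cycle is the unique best $2$-regular graph for both criteria.

It remains to see that the designs exist. Let $v$ be as stated, and let $\G$ be a simple graph with all degrees $0$ or $2$ whose number of edges is a multiple of $3$. Colbourn and Rosa proved that $K_v+\G$ decomposes into triangles \cite{CR87}. They also proved that $K_v-\G$ does, except for two triangles when $v=7$, and a $4$-cycle together with a $5$-cycle when $v=9$ \cite{CR86}. Adding $\lambda-1$ Steiner triple systems gives all the designs, except that with excess $-2K_3$ for $v=7$. For that one, with $\lambda\geq2$, take $\lambda$ Fano planes labelled so that two of them contain disjoint triples, and remove these two triples.
\end{proof}

\begin{corollary}\label{crown}
Let $k\geq6$, $s=2$, $v\geq2k$ and $3\lambda v\geq k^4$. Then $K_{k,k}$ with a perfect matching removed is, up to isomorphism, the unique $A$-best and the unique $D$-best graph.
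\end{corollary}
\begin{proof}
For this graph $t_3=0$ and $nq(q-1)+8t_4=2k(k-1)(k-2)^2<6a$. By Lemma \ref{regular} it is strictly better than every graph with a triangle. A triangle-free graph on $n$ vertices with minimum degree greater than $2n/5$ is bipartite \cite{AES74}, and $k-1>4k/5$. So there is no other triangle-free graph in ${\mathcal R}(2k,k-1)$.
\end{proof}

\section{Removed blocks and other criteria}\label{other}

Theorem \ref{plusone} covers all $\Phi_p$-criteria, and so in the limit the $E$-criterion. The analogous statement for removed blocks is false, even for a single block.

\begin{proposition}\label{notE}
Let $k\geq3$ and let $v$ be sufficiently large in terms of $k$. Then a BIBD with one block removed is not $E$-optimal.
\end{proposition}
\begin{proof}
This design has $\min\rho_i=\lambda v-k$. To construct a competitor, take a set $B$ of $k$ treatments. Join each pair $\{i,j\}\subset B$ by a path $i,x,y,y',x',j$, using four new treatments for each pair. Give the edges of the path the weights $-1,1,-1,1,-1$. The resulting matrix $W$ has row sums $-(k-1)$ on $B$ and $0$ elsewhere. By Lemma \ref{realize} it is the excess of a design with $b_0-1$ blocks.

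Consider the quadratic form $z^T(kI+M)z$. Each $i\in B$ has $k-1$ neighbours $x$, and the terms involving $z_i$ are
\[
z_i^2+2z_i\sum_xz_x\geq\Bigl(z_i+\sum_xz_x\Bigr)^2-(k-1)\sum_xz_x^2 .
\]
Once the last sum has been distributed over the paths, each path contributes
\[
(z_x-z_y)^2+(z_y+z_{y'})^2+(z_{y'}-z_{x'})^2+(k-2)(z_y^2+z_{y'}^2).
\]
Every other treatment $l$ contributes $kz_l^2$. Hence $kI+M$ is positive definite, and the competitor has $\min\rho_i>\lambda v-k$.
\end{proof}

If the removed blocks form a parallel class, the result is a group divisible design that is $E$-optimal \cite{Tak61} as well as $A$- and $D$-optimal. Even this design need not be optimal for the criteria in between.

\begin{proposition}\label{notPhi}
For every sufficiently large $k$, there are a BIBD with block size $k$, a parallel class in it and a number $p>1$ such that the design obtained by removing the class is not $\Phi_p$-optimal.
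\end{proposition}
\begin{proof}
Let $q=k-1$, and let $\Omega$ be a $(6q-2)$-regular graph on $m$ vertices, where $k$ divides $m$. Replace each vertex of $\Omega$ by a cell consisting of $q$ \emph{hubs} and $5q^2$ \emph{leaves}, so that $v=m(5q^2+q)$. Put
\[
w_{ij}=\begin{cases}
-1&\text{for a leaf and a hub of the same cell,}\\
-q&\text{for two hubs of the same cell,}\\
1&\text{for hubs of adjacent cells,}\\
0&\text{otherwise.}
\end{cases}
\]
All row sums are $-q$. So $W$ is divisible and $-M=qI+W$.

The matrix $W$ has eigenvalue $0$ on the contrasts between leaves of a cell, and eigenvalue $q$ on the contrasts between hubs of a cell. Its remaining eigenvalues are those of the matrices
\[
\begin{pmatrix}0&-\sqrt{5q^3}\\-\sqrt{5q^3}&q\theta-q(q-1)\end{pmatrix},
\]
where $\theta$ runs through the adjacency eigenvalues of $\Omega$. If $\theta\leq q/2-1$, both eigenvalues of this matrix are at most $10q$.

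Fix $q$ with $2\sqrt{6q}<q/2-1$, and let the girth of $\Omega$ tend to infinity. The limiting eigenvalue distribution of $\Omega$ is supported in $[-2\sqrt{6q},2\sqrt{6q}]$ \cite{McK81}. So only $o(m)$ of the $\theta$ exceed $q/2-1$, and each of these gives eigenvalues of $W$ that are bounded in terms of $q$. Therefore
\[
\frac1m\tr e^{-M/q}\leq5eq^2+e^2q+2e^{11}+o(1).
\]
On the other hand, the matrix $M^*$ of a BIBD with a parallel class removed satisfies
\[
\frac1m\tr e^{-M^*/q}=\frac{5q^2+q}{q+1}\bigl(1+qe^{1+1/q}\bigr)\geq5eq^2+(e+5)q-4 .
\]
Since $e+5>e^2$, for large $q$ we can fix $\Omega$ so that $\tr e^{-M/q}<\tr e^{-M^*/q}$.

Let the BIBD consist of many copies of all the $k$-sets. It contains a parallel class, and by Lemma \ref{realize} there is a design with excess $W$ and $b_0-v/k$ blocks. Take $p=\lambda v/q$. As $\lambda\to\infty$ we have $(1+x/(\lambda v))^{-p}\to e^{-x/q}$ for every fixed $x$. So for large $\lambda$ the design with excess $W$ has the smaller value of $\sum\rho_i^{-p}$.
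\end{proof}

The group divisible design in Proposition \ref{notPhi} is also $(M.S)$-optimal and has only two distinct non-zero eigenvalues. So these two properties, together with $D$- and $E$-optimality, do not by themselves imply $\Phi_p$-optimality for all $p$; compare \cite[Theorem 6]{FGKT12}. This is why Theorem \ref{plusone} was proved directly.

\end{document}
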